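# Statistically Equivalent Partitions and the Order of Their Cuts: Median Trees Attain the Slepian–Wolf Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gessaman's partition and the cyclic median tree apply the same median cuts in different orders. For a distribution with a density on $\mathbb R^d$, their cells shrink with the same exponent. This work asks whether the order matters when there is no density. The exact exponent of every side of a typical cell is found for both schemes, for all distributions whose pointwise information dimensions obey the chain rule. The median tree attains the Slepian–Wolf bound, which no order of the cuts and no choice of thresholds can improve. Gessaman's partition follows a greedy rule and can be much worse. On an analytic model, the two accuracy exponents are the fractional and the greedy base packing numbers of the Jacobian matroid. For data on a subspace, a distribution-free rate is also obtained for the histogram-based estimate of the information divergence.

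*Key words:* Statistically equivalent blocks, tree-structured partitions, shrinking cell condition, information dimension, Slepian–Wolf region, divergence estimation.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be an i.i.d. sample from a probability measure $Q$ on $\mathbb R^d$, with empirical measure $Q_n$. A partition $\pi$ is *statistically equivalent* if its cells hold equal shares of the sample. Given also the empirical measure $P_n$ of a sample from $P$, Silva and Narayanan (2010) estimate the information divergence $D(P\|Q)$ by

$$\hat D_n=\sum_{A\in\pi}P_n^*(A)\ln\frac{P_n^*(A)}{Q_n(A)},\qquad P_n^*=(1-a_n)P_n+a_nQ_n,\tag{1}$$

where $a_n\in[0,1]$. They examine two multivariate schemes. That of Gessaman (1970) cuts the first coordinate into $T$ slabs of equal empirical mass, cuts each slab in the same way along the second coordinate, and so on. The median tree halves every cell, cycling through the coordinates. When $T=2^m$, both reach $M=T^d$ cells through $m$ median cuts per coordinate. They differ only in the order of those cuts:

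$$1^m\,2^m\cdots d^m\quad\text{(block order)},\qquad (1\,2\cdots d)^m\quad\text{(cyclic order)}.\tag{2}$$

Assuming densities, Silva and Narayanan obtain the same consistency region for both schemes. Their Propositions 1 and 2, which build on Devroye et al. (1996, Chapter 20), bound the mean cell diameter on the unit cube by $T^{-1+o(1)}$ in both cases. This raises a simple question. *Does the order of the cuts ever matter, and if so, which order is best?*

The closest earlier work concerns trees on data of low intrinsic dimension. For the cyclic tree, Verma et al. (2009, Proposition 6) give a rate governed by the ambient dimension. Dasgupta and Freund (2008) exhibit a low-dimensional set on which axis-parallel trees need $d$ levels to halve the diameter. They introduce random directions and perturbed medians, with which $O(s\log s)$ levels suffice in doubling dimension $s$. Dhesi and Kar (2010) refine that analysis, and Vempala (2012) obtains adaptivity by first rotating the data at random. These guarantees are non-asymptotic, but they concern randomized constructions and do not identify exact exponents. In the setting of nearest-neighbor search, Bazzani and Dasgupta (2026) describe the performance of $k$-d trees on low-dimensional distributions as open.

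Our answer comes from source coding. Suppose that $d$ terminals each observe one coordinate of $X\sim Q$. A cut is a bit broadcast by one terminal, and a cell is a transcript. The accuracy of the transcript is therefore limited by the bound of Slepian and Wolf (1973), which persists under interaction (Csiszár and Narayan, 2004). For analog sources, information dimension takes the place of entropy (Wu and Verdú, 2010; Haghighatshoar and Abbe, 2013). The bound is classically attained by binning or by source splitting (Rimoldi and Urbanke, 1997). Repeated comparison with a conditional median is familiar from the feedback scheme of Horstein (1963).

We show that the unmodified cyclic median tree attains this bound, and we compute how far Gessaman's partition falls short. For example, consider $p\times q$ matrices of rank $r$, read row by row. A typical cell of the median tree has diameter

$$M^{-1/(r(p+q-r))+o(1)},$$

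the best exponent possible for any partition into $M$ cells. Gessaman's cell locates the matrix only to within $M^{-1/(pq)+o(1)}$, as though there were no rank constraint.

Section 2 collects the tools, and Section 3 defines the exponents. The main result is proved in Section 4 and applied to two families of distributions in Section 5. Section 6 returns to the estimate (1). Supporting proofs are in the appendices.

## 2. Preliminaries

We write $\log$ for the binary logarithm, $[d]=\{1,\dots,d\}$, $T=2^m$ and $M=T^d$. Operations on vectors, including the maximum $\vee$ and the minimum $\wedge$, act coordinatewise.

### 2.1. Orders and Trees

An *order* is a word $w\in[d]^{dm}$ containing each letter $m$ times. A *$w$-tree* starts from $\mathbb R^d$ and divides each cell of depth $t-1$ into its parts in $\{x_{w_t}\le c\}$ and $\{x_{w_t}>c\}$. The threshold $c$ may depend on the cell. The cells of depth $dm$ form a partition $\pi$.

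The cell of depth $t$ containing $x$ is $Z_t(x)$, and $\pi(x)=Z_{dm}(x)$. The length of the $i$-th side of a box $A$, possibly infinite, is $\mathrm{len}_i(A)$.

**Definition 1.** *A sequence of orders is* interleaved *if each letter occurs $t/d+o(m)$ times among the first $t$ letters, uniformly in $t$. A sequence of trees is* balanced *for $Q$ if $\max_{A\in\pi}Q(A)\le 2^{-dm+o(m)}$.*

The cyclic order is interleaved. So is Gessaman's procedure repeated in equal rounds, if the number of rounds tends to infinity.

Suppose that $Q$ has atomless marginals and $M\le n$. The *sample $w$-tree* cuts a cell holding $\bar n$ points at their $\lceil\bar n/2\rceil$-th order statistic in the prescribed coordinate. Each leaf then holds $\lfloor n/M\rfloor$ or $\lceil n/M\rceil$ points. Up to rounding, the orders in (2) give Gessaman's partition and the median tree of depth $dm$.

### 2.2. The Relative Vapnik–Chervonenkis Inequality

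For a class of sets of finite VC dimension, the relative deviation inequality (Vapnik, 1998) and the Borel–Cantelli lemma give a constant $C$ with the following property. Almost surely, for all large $n$ and all $B$ in the class,

$$|Q_n(B)-Q(B)|\le C\Big(\sqrt{Q(B)\log n/n}+\log n/n\Big).\tag{3}$$

Applied to boxes, this gives $Q(A)=O(1/M+\log n/n)=O(m/M)$ for every leaf of a sample tree. Sample trees are thus almost surely balanced whenever $M_n\to\infty$ and $M_n\le n$.

### 2.3. Information Densities

For a discrete random variable $U$ and any random variable $V$, let $\imath(U|V)$ be $-\log\mathbb P(U=u|V=v)$ evaluated at the realized values. It is nonnegative and almost surely finite. For discrete $W$ it satisfies the chain rule

$$\imath(U|V)\le\imath(U,W|V)=\imath(W|V)+\imath(U|V,W).\tag{4}$$

The next lemma is a form of the code-length inequality of Barron (1985).

**LEMMA 1.** *For each $m$, consider polynomially many triples $(U,V,W)$ with $U$ discrete, and polynomially many finite lists $\Gamma(V)$ of values of $U$. Almost surely, uniformly over these choices:*

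*i) $\imath(U|V,W)\le\imath(U|V)+o(m)$;*

*ii) $\imath(U|V)\le\log|\Gamma(V)|+o(m)$ whenever $U\in\Gamma(V)$.*

*Proof:* Every sub-probability kernel $q$ satisfies $\mathbb E[q(U|V)2^{\imath(U|V)}]\le1$. Hence $\imath(U|V)>-\log q(U|V)+\sqrt m$ has probability at most $2^{-\sqrt m}$. For ii), take $q$ uniform on the list. For i), condition on $(V,W)$ and let $q$ be the law of $U$ given $V$. A union bound and the Borel–Cantelli lemma finish the proof. □

### 2.4. Information Dimensions

Let $X\sim Q$. For real $k\ge0$, put $X_i^k=\lfloor2^{\lfloor k\rfloor}X_i\rfloor$ and $X_J^k=(X_i^k)_{i\in J}$. For a vector $\ell\ge0$, put $X^\ell=(X_i^{\ell_i})_{i\in[d]}$. This identifies a dyadic box containing $X$. Information densities of such variables are functions of the value $x$ of $X$.

**Definition 2.** *$Q$ is* regular *if for $Q$-almost every $x$ there is a set function $h=h_x$, with $h(\emptyset)=0$ and every $h(\{i\})>0$, such that for all disjoint $I,J\subset[d]$,*

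$$\lim_{k\to\infty}\frac{\imath(X_J^k\,|\,X_I)}{k}=h(I\cup J)-h(I).\tag{5}$$

Thus $h(I)$ is the pointwise dimension of the marginal $X_I$. Condition (5) is the chain rule for these dimensions, a form of the dimension conservation of Furstenberg (2008). The function $h$ is nondecreasing, and it is submodular by Lemma 1 i). It may vary with $x$, as may every quantity derived from it below.

## 3. Exponents and Cell Geometry

Write $b(I)=\sum_{i\in I}b_i$ and $c(J)=h([d])-h([d]\setminus J)$. The dominant face of the Slepian–Wolf region is

$$\mathcal B=\{b\in\mathbb R^d:\ b([d])=h([d]),\ \ b(J)\ge c(J)\text{ for all }J\}.$$

Equivalently, its constraints are $b([d])=h([d])$ and $b(I)\le h(I)$ for all $I$. The greedy theorem of Edmonds (1970) states that, for $\ell\ge0$,

$$F(\ell):=\int_0^\infty h(\{i:\ell_i>y\})\,dy=\max_{b'\in\mathcal B}\langle b',\ell\rangle.\tag{6}$$

The function $F$ is convex, nondecreasing, homogeneous and Lipschitz. Moreover,

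$$F(\ell)\ge\ell_i\,h(\{i\}),\qquad F(\ell\vee\ell')+F(\ell\wedge\ell')\le F(\ell)+F(\ell').\tag{7}$$

**The fair point.** By (6), each coordinate is positive somewhere on $\mathcal B\subset[0,\infty)^d$. Hence $\prod_ib_i$ has a unique maximizer $b>0$ on $\mathcal B$. It is the lexicographically optimal base of Fujishige (1980). The first-order condition reads $\langle b'-b,1/b\rangle\le0$ for all $b'\in\mathcal B$. Therefore

$$F(\ell)\ge\langle b,\ell\rangle,\quad\text{with equality when }\ell\text{ is a multiple of }1/b.\tag{8}$$

Define

$$\sigma=\min_{J:\,c(J)>0}\frac{|J|}{c(J)}.\tag{9}$$

Then $\max_ib_i=1/\sigma$. Indeed, $c(J)\le b(J)\le|J|\max_ib_i$ for every $J$. The equality in (8) forces $b(I)=h(I)$ on every upper level set $I$ of $1/b$. So both inequalities are equalities when $J$ is the set where $b$ is largest.

**The greedy point.** Define $g_1,\dots,g_d>0$ successively by

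$$F(g_1,\dots,g_i,0,\dots,0)=i.\tag{10}$$

As a function of $g_i$, the left side is convex, nondecreasing and unbounded, and it starts at $i-1$. The solution therefore exists and is unique. Put

$$\kappa=\sup\big\{y\ge0:\ h(\{i:g_i>y\})=h([d])\big\}.\tag{11}$$

Two lemmas connect $F$ with the cells of a tree.

**LEMMA 2.** *Let $Q$ be regular. For $Q$-almost every $x$ and every $C$, uniformly in $\ell\in[0,Cm]^d$,*

$$\imath(X^\ell)=F(\ell)+o(m).$$

*(Proof in Appendix A.)*

The *resolution* of the cell $Z_t(x)$ is the vector $\lambda(t)$ with entries

$$\lambda_i(t)=\max\{0,-\log\mathrm{len}_i(Z_t(x))\}.$$

It is nondecreasing in $t$.

**LEMMA 3.** *Let $Q$ be regular and let the trees be balanced, with arbitrary orders. For $Q$-almost every $x$ and every $C$, uniformly in $t\le dm$ and $\ell\in[0,Cm]^d$, we have $\lambda(t)=O(m)$ and*

$$\imath(Z_t)=t+o(m),\qquad F(\lambda(t))=t+o(m),\tag{12}$$

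$$\imath(X^\ell|Z_t)=F(\ell\vee\lambda(t))-F(\lambda(t))+o(m).\tag{13}$$

*(Proof in Appendix A.)*

## 4. The Main Result

**THEOREM 1.** *Let $Q$ be regular, and let $m$ run through an infinite set of integers. For each $m$, let $\pi_m$ be the partition of a $w_m$-tree, and let $y_m$ assign an arbitrary point of $\mathbb R^d$ to each of its cells. The following statements hold for $Q$-almost every $x$.*

***a)*** *If the trees are balanced and the orders are interleaved, then*

$$\mathrm{len}_i(\pi_m(x))=T^{-1/b_i+o(1)}\ \text{ for all }i,\qquad\mathrm{diam}(\pi_m(x))=T^{-\sigma+o(1)}.$$

***b)*** *If the trees are balanced and have the block order, then*

$$\mathrm{len}_i(\pi_m(x))=T^{-g_i+o(1)}\ \text{ for all }i,\qquad\|x-y_m(\pi_m(x))\|\ge T^{-\kappa-o(1)}.$$

***c)*** *For arbitrary orders and thresholds,*

$$\|x-y_m(\pi_m(x))\|\ge T^{-\sigma-o(1)}.$$

The lower bounds allow any reproduction points. A deficit $\kappa<\sigma$ therefore cannot be removed by discarding the empty parts of Gessaman's cells.

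*Proof:* All applications of Lemma 1 are indexed by depths, subsets of $[d]$, and integer vectors in $[0,Cm]^d$. For each integer $C$ there are polynomially many of these. We may therefore fix an $x$ at which all the relevant lemmas hold, and then choose the indices as functions of $x$.

**a)** Put $\mu(t)=\min_ib_i\lambda_i(t)$ and fix $\theta\in(0,1)$. Let $t^*$ minimize $\mu(t)-\theta t/d$ over $0\le t\le dm$. Then

$$\mu(t^*)-\mu(t)\le\theta(t^*-t)/d\qquad\text{for all }t.\tag{14}$$

We show that $t^*=o(m)$. Set

$$\ell_i=\mu(t^*)/b_i,\qquad J(t)=\{i:\lambda_i(t)\le\ell_i\}.$$

The sets $J(t)$ decrease with $t$ and are nonempty for $t\le t^*$. Hence $\{0,\dots,t^*\}$ splits into at most $d$ consecutive intervals on which $J(t)$ is constant. Let $[t,t']$ be one of them, with value $J$. We bound $\imath(X^{\ell+1}|Z_t)$ from both sides.

For $i\in J$, the $i$-th side of $Z_{t'}(x)$ meets the dyadic interval specified by $X_i^{\ell_i+1}$ and is strictly longer. It therefore contains an endpoint of that interval. So the projection of $Z_{t'}(x)$ on the coordinates $J$ contains one of $2^{|J|}$ corners determined by $X^{\ell+1}$.

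Once the corner is given, it decides the outcome of every cut in a coordinate of $J$ up to depth $t'$. By interleaving, the number of other cuts between depths $t$ and $t'$ is $(1-|J|/d)(t'-t)+o(m)$. Lemma 1 ii) gives

$$\imath(Z_{t'}|Z_t,X^{\ell+1})\le(1-|J|/d)(t'-t)+o(m).$$

On the other hand, $\imath(Z_{t'}|Z_t)=t'-t+o(m)$ by (12). The chain rule (4) then yields

$$\frac{|J|}{d}(t'-t)\le\imath(X^{\ell+1}|Z_t)+o(m).\tag{15}$$

For the upper bound, apply (13), (7) and (8) in turn:

$$\begin{aligned}\imath(X^{\ell+1}|Z_t)&\le F(\ell)-F(\ell\wedge\lambda(t))+o(m)\\&\le\sum_{i\in J}b_i\big(\ell_i-\lambda_i(t)\big)+o(m)\\&\le|J|\big(\mu(t^*)-\mu(t)\big)+o(m).\end{aligned}\tag{16}$$

Together, (14)–(16) give $t'-t\le\theta(t^*-t)+o(m)$, that is,

$$t^*-t'\ge(1-\theta)(t^*-t)-o(m).$$

The first interval begins at $0$ and the last ends at $t^*$. Iterating over the intervals gives $0\ge(1-\theta)^dt^*-o(m)$, so $t^*=o(m)$.

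Now (14) at $t=dm$ gives $\mu(dm)\ge\theta m-o(m)$. Since $\theta<1$ is arbitrary, $b_i\lambda_i(dm)\ge m-o(m)$ for every $i$. But (8) and (12) give

$$\sum_ib_i\lambda_i(dm)\le F(\lambda(dm))=dm+o(m).$$

Each term is therefore $m+o(m)$, which gives the side lengths. The diameter follows from $\max_ib_i=1/\sigma$.

**b)** Write $\lambda=\lambda(dm)$. In the block order, $\lambda(im)=(\lambda_1,\dots,\lambda_i,0,\dots,0)$. By (12), every limit point of the bounded sequence $\lambda/m$ solves (10). Hence $\lambda/m\to g$.

Fix a rational $u>0$ and suppose that $\|x-y_m(\pi_m(x))\|\le T^{-u}$ for infinitely many $m$. For these $m$, the value of $X_{[d]}^{um}$ belongs to a list of at most $3^d$ values determined by the cell. Thus

$$\imath(X_{[d]}^{um}|Z_{dm})=o(m).\tag{17}$$

By (13), it follows that

$$\int_0^u\big[h([d])-h(\{i:g_i>y\})\big]\,dy=0,$$

so $u\le\kappa$.

**c)** The derivation of (17) used neither the order nor balance. Given the exact coordinates $X_{[d]\setminus J}$, at most $2^{|J|m}$ leaves are possible. Along the same subsequence, (5), (4), (17) and Lemma 1 give

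$$um\,c(J)\le\imath(Z_{dm}|X_{[d]\setminus J})+o(m)\le|J|m+o(m).$$

This holds for every $J$, so $u\le\sigma$. □

For sample trees we obtain an exact quantitative form of the shrinking cell condition.

**COROLLARY 1.** *Let $Q$ be regular, with $M_n\to\infty$ and $M_n\le n$. For almost every sample sequence, the conclusions of Theorem 1 hold for the sample trees in $Q$-measure. In particular, the median tree satisfies, for every $\epsilon>0$,*

$$Q\big(\{x:\ T_n^{-\sigma(x)-\epsilon}\le\mathrm{diam}(\pi_n(x))\le T_n^{-\sigma(x)+\epsilon}\}\big)\to1.$$

*Proof:* The trees are almost surely balanced by Section 2.2. Every subsequence has a further subsequence along which $m_n$ is strictly increasing. Theorem 1 gives convergence $Q$-almost everywhere along the latter. □

## 5. Applications

### 5.1. Discrete Memoryless Sources

Let $\xi^{(1)},\xi^{(2)},\dots$ be i.i.d. copies of a vector $\xi\in\{0,1\}^d$ with no constant coordinate. Let $X=\sum_k2^{-k}\xi^{(k)}$. By the law of large numbers, (5) holds with $h(I)=H(\xi_I)$.

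Here $1/\sigma$ is exactly the smallest common rate in the Slepian–Wolf region of $\xi$. For two fair bits that disagree with probability $p\in(0,1)$, equations (9)–(11) give

$$\sigma=\frac{2}{1+H_2(p)},\qquad\kappa=1,$$

where $H_2$ is the binary entropy function. The median tree gains all the accuracy that the correlation allows, while Gessaman's partition gains none.

### 5.2. Analytic Models

**LEMMA 4.** *Let $\Theta$ have a density on a connected open subset of a Euclidean space, and let $f$ be a real-analytic map into $\mathbb R^d$ with no constant component. Then the law of $X=f(\Theta)$ is regular, and $h(I)$ is the generic rank of the Jacobian of $f_I$. Countable mixtures of regular laws are also regular. (Proof in Appendix B.)*

For such a model, $h$ is the rank function of a matroid on $[d]$, and $s=h([d])$ is the dimension of the model. Scan the coordinates in the order $1,\dots,d$. Place each in the first of the classes $C_1,C_2,\dots$ whose current members do not span it. We call these the *first-fit classes*.

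**THEOREM 2.** *Let $Q$ be the law of an analytic model of dimension $s$.*

***a)*** *$g_i$ is the index of the first-fit class of $i$, and $\kappa$ is the number of classes that are bases. Suitable reproduction points attain the lower bound in Theorem 1 b).*

***b)*** *The largest value of $\kappa$ over all numberings of the coordinates is $\lfloor\sigma\rfloor$.*

***c)*** *If $h$ is invariant under a transitive group of permutations of $[d]$, then $\sigma=d/s$. A typical cell of the median tree then has diameter $M^{-1/s+o(1)}$, and no sequence of partitions into $M$ cells has a better exponent.*

*Proof:* **a)** We use induction on $i$. Equation (10) says that

$$\int_0^{g_i}\big[h(I_y\cup\{i\})-h(I_y)\big]\,dy=1,\qquad I_y=\{j<i:g_j>y\}.$$

For $a-1\le y<a$, the set $I_y$ is the union of the current classes $C_a,C_{a+1},\dots$, and it has the same span as $C_a$. If $i$ is placed in $C_a$, the integrand is therefore $0$ below $a-1$ and $1$ above. Thus $g_i=a$. The value of $\kappa$ follows from (11).

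The class $B=C_\kappa$ is a basis. By the rank theorem, $Q$ is carried by compact sets $K_1,K_2,\dots$, on each of which $x$ is a Lipschitz function of $x_B$. For a cell $A$, choose $y_m(A)\in A\cap K_j$ with $j$ as small as possible, and choose it arbitrarily if there is no such $j$.

For almost every $x$, the cell $\pi_m(x)$ shrinks to $x$. Its reproduction point then eventually lies in the first $K_j$ that contains $x$. The sides indexed by $B$ have length $T^{-\kappa+o(1)}$, which gives the matching upper bound.

**b)** The base packing theorem of Edmonds (1965) states that a matroid has $k$ disjoint bases if and only if $|J|\ge k\,c(J)$ for all $J$. Hence $\kappa\le\lfloor\sigma\rfloor$. Equality holds if the numbering begins with $\lfloor\sigma\rfloor$ disjoint bases, one after another.

**c)** The fair point is unique, so it is invariant under the group. Hence $b_i=s/d$ for all $i$. The case $J=[d]$ in the proof of Theorem 1 c) uses only the number of cells, which gives the last claim. □

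Three examples show the range of outcomes.

- **Densities on $\mathbb R^d$.** Here $b_i=g_i=1$. The two schemes have the same exponents in the setting of Silva and Narayanan.
- **Compositional data.** Let $Q$ have a density on the simplex $\sum_ix_i=1$, with $d\ge3$. Then $\sigma=d/(d-1)$, while $\kappa=1$ under every numbering. The accuracies are $M^{-1/(d-1)+o(1)}$ and $M^{-1/d+o(1)}$.
- **Low-rank matrices.** Let $X=UV^\top$, where $U$ is $p\times r$, $V$ is $q\times r$, $1\le r\le\min(p,q)$, and $(U,V)$ has a density. Row and column permutations act transitively, so c) applies with $s=r(p+q-r)$. In row-by-row order, the whole first row enters $C_1$. That row can be rescaled without changing any other entry, so $C_2$ is not a basis and $\kappa=1$.

**Remark 1.** The number $\sigma$ is the strength, or fractional base packing number, of the matroid. Repeated greedy packing is known to approach the optimal fractional loads (Thorup, 2007; see Arkhipov and Kolmogorov, 2025, for matroids). On analytic models, Theorem 1 a) is a geometric counterpart of that fact.

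## 6. Divergence Estimation on a Subspace

A rate for (1) requires control of the atypical cells as well. On a flat support this is possible with no regularity assumption on $Q$.

Let $K\subset\mathbb R^d$ be a compact convex set of dimension $s\ge2$ on which no coordinate is constant. Let $L$ be the linear space parallel to its affine hull. Let $d_j$ be the smallest size of the support of a $j$-dimensional subspace of $L$. These numbers are the generalized Hamming weights of Wei (1991).

In this section, $\sigma$ and $\kappa$ refer to the uniform law on $K$. For that law, $c(J)$ is the dimension of the space of vectors of $L$ supported in $J$. Hence $\sigma=\min_jd_j/j$. Put

$$\gamma=\min(d_1,2\sigma),\qquad z(\pi)=\frac1M\sum_{A\in\pi}\mathrm{diam}(A\cap K)^2,$$

with $\mathrm{diam}(\emptyset)=0$.

**LEMMA 5.** *Every tree with the cyclic order, whatever its thresholds, satisfies $z(\pi)\le C_K\,m^{2s-3}\,T^{-\gamma}$. (Proof in Appendix C.)*

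Write $D_\pi$ for the divergence restricted to $\pi$.

**THEOREM 3.** ***a)*** *Let $Q$ be any law on $K$ with atomless marginals, and let $\ln(dP/dQ)$ be Lipschitz on $K$. If $M_n\log n/n\to0$, the estimate (1) on the sample median tree satisfies, almost surely,*

$$|\hat D_n-D(P\|Q)|=O\Big(m_n^{2s-3}M_n^{-\gamma/d}+\frac{M_n\log n}{n}+\sqrt{\frac{\log n}{n}}+a_n\Big).$$

*With $M_n\asymp n^{d/(d+\gamma)}$ and $a_n\le n^{-1/2}$, the error is at most $n^{-\gamma/(d+\gamma)+o(1)}$.*

***b)*** *Let $Q$ be uniform on $K$, and let $dP^{(i)}/dQ=1+\epsilon(x_i-\mathbb EX_i)$ for a small fixed $\epsilon>0$. If $M_n\to\infty$ and $M_n\le n$, Gessaman's partition satisfies, almost surely,*

$$\max_i\big[D(P^{(i)}\|Q)-D_{\pi_n}(P^{(i)}\|Q)\big]\ge M_n^{-2\kappa/d-o(1)}.$$

*For arbitrary orders, the same bound holds with $\sigma$ in place of $\kappa$. (Proof in Appendix D.)*

For a subspace in general position, $d_j=d-s+j$, $\sigma=d/s$ and $\kappa=\lfloor d/s\rfloor$. If also $s\ge3$ and $d\ge s+3$, then $\gamma=2\sigma$. The approximation error of the median tree is then at most $M^{-2/s+o(1)}$, and no order improves this exponent for all the pairs in b). That of Gessaman's partition can be as large as $M^{-2\lfloor d/s\rfloor/d-o(1)}$.

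## 7. Final Remarks

The order of the cuts does matter, and interleaving is optimal for every regular distribution. The median tree reaches the fair point of the Slepian–Wolf region without being given the dependence structure. On a mixture it does so separately for each component.

The results have three limits. Theorem 1 identifies exponents but does not bound the $o(1)$ terms, so it is compatible with the slow initial shrinkage found by Dasgupta and Freund (2008). It makes no claim about distributions that violate (5). Finally, Theorem 3 concerns the estimate (1) on flat supports, and its rate is not claimed to be minimax among all estimates.

## A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2:* Relabel the coordinates so that $\ell_1\ge\dots\ge\ell_d$. By the chain rule,

$$\imath(X^\ell)=\sum_j\imath\big(X_j^{\ell_j}\,\big|\,X_1^{\ell_1},\dots,X_{j-1}^{\ell_{j-1}}\big).$$

The conditioning variable in the $j$-th term is a function of $X_{[j-1]}$, and it determines $X_{[j-1]}^{\ell_j}$. By Lemma 1 i), that term lies, up to $o(m)$, between

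$$\imath(X_j^{\ell_j}|X_{[j-1]})\qquad\text{and}\qquad\imath(X_{[j]}^{\ell_j})-\imath(X_{[j-1]}^{\ell_j}).$$

By (5), both equal $\ell_j\big(h([j])-h([j-1])\big)+o(m)$, uniformly for $\ell_j\le Cm$. The main terms sum to $F(\ell)$. □

*Proof of Lemma 3:* Lemma 1 ii) gives $\imath(Z_t)\le t+o(m)$ and $\imath(Z_{dm}|Z_t)\le dm-t+o(m)$. The sum of the left sides is $\imath(Z_{dm})$, which is at least $dm-o(m)$ by balance. Hence $\imath(Z_t)=t+o(m)$.

Next let $\ell'\in[0,C'm]^d$ satisfy $\ell'\le\lambda(t)+1$. If $\lambda_i(t)>0$, the $i$-th side of $Z_t(x)$ allows at most three values of $X_i^{\ell'_i}$. If $\lambda_i(t)=0$, then $\imath(X_i^{\ell'_i})\le\imath(X_i^1)<\infty$. Lemma 1 and the chain rule give

$$\imath(X^{\ell'}|Z_t)=o(m).\tag{18}$$

By Lemma 2, it follows that $F(\ell')\le t+o(m)$.

Choose $C'>d/\min_ih(\{i\})$ and $\ell'_i=\min\{\lambda_i(t)+1,C'm\}$. Then (7) forces $\lambda_i(t)+1<C'm$ for large $m$. Thus $\lambda(t)=O(m)$, and (18) holds for $W=X^{\lambda(t)+1}$.

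Every side of $Z_t(x)$ is strictly longer than the corresponding side of the dyadic box $W$. The cell therefore contains one of the $2^d$ corners of that box. Cells of equal depth are disjoint, so Lemma 1 ii) gives $\imath(Z_t|W)=o(m)$.

Since both $\imath(W|Z_t)$ and $\imath(Z_t|W)$ are $o(m)$, the chain rule and Lemma 1 i) give

$$\imath(Z_t)=\imath(W)+o(m),\qquad\imath(X^\ell,Z_t)=\imath(X^\ell,W)+o(m).$$

Lemma 2 and the Lipschitz property of $F$ now yield (12) and (13). □

## B. Proof of Lemma 4

For any fixed discrete variable $N$, Lemma 1 i) and (4) give

$$\imath(X_J^k|X_I,N)-o(k)\le\imath(X_J^k|X_I)\le\imath(X_J^k|X_I,N)+\imath(N|X_I).$$

So conditioning on $N$ does not change the limit in (5). Taking $N$ to be the component label proves the claim about mixtures.

For an analytic model, all the Jacobians $Df_I$ have their generic ranks outside a closed null set. Fix disjoint $I$ and $J$. Choose a basis $I_0$ of $I$, and extend it by $J_0\subset J$ to a basis of $I\cup J$.

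Near a generic point, $u=f_{I_0}$ and $v=f_{J_0}$ can be completed to a coordinate system. On a small coordinate cube, $f_I$ is a Lipschitz function of $u$, and $f_J$ is a Lipschitz function of $(u,v)$. Cover the generic points by countably many such cubes, and let $N$ index the first that contains $\Theta$.

Given $(X_I,N)$, the vector $v=X_{J_0}$ has a conditional density. Lebesgue's differentiation theorem gives, almost surely,

$$\imath(X_{J_0}^k|X_I,N)=k|J_0|+O(1).$$

Given also $X_{J_0}^k$, the number of possible values of $X_J^k$ is bounded independently of $k$. By Lemma 1 ii), the limit in (5) is $|J_0|=h(I\cup J)-h(I)$. □

## C. Proof of Lemma 5

Implied constants depend only on $K$. We cut with closed half-spaces, which can only enlarge the cells.

We use the intrinsic volumes $V_0,\dots,V_s$ of compact convex sets (Schneider, 2014). They are monotone and vanish on the empty set. On nonempty sets, $V_0=1$ and $V_1\ge\mathrm{diam}$. On subsets of a $j$-plane, $V_j$ is the $j$-dimensional volume. By Steiner's formula, passing from $S$ to its $\epsilon$-neighborhood increases $V_j$ by $O\big(\sum_{i<j}V_i(S)\epsilon^{j-i}\big)$. Rescale so that $V_j(K)\le1$ for all $j$.

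### C.1. One Cycle of Cuts

Let $S\subset K$ be nonempty, compact and convex. By John's theorem, some ellipsoid $E\supset S$ has its concentric $1/s$-dilate inside $S$. Let $\alpha_1\ge\dots\ge\alpha_s\ge0$ be its semi-axes. Then $V_j(S)\asymp V_j(E)\asymp\alpha_1\cdots\alpha_j$.

Fix $1\le j<s$ and put $e_j=\alpha_1\cdots\alpha_{j-1}\alpha_{j+1}$. Let $W$ be the plane through the center of $E$ spanned by its $j$ longest axes. For convex $S'\subset S$, let $v(S')$ be the $j$-volume of its orthogonal projection on $W$. This projection maps $E$ into itself and moves its points by at most $\alpha_{j+1}$. Steiner's formula therefore gives

$$|V_j(S')-v(S')|\lesssim e_j.$$

At least $d_j$ coordinate functionals are nonzero on any $j$-dimensional subspace of $L$. By compactness of the Grassmannian, at least $d_j$ of them have norm at least $c_0>0$ there, with $c_0$ depending only on $L$. Call these coordinates *good* for $W$.

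When $S'$ is cut in a good coordinate, the projections of the two pieces overlap only inside a slab of width $2\alpha_{j+1}/c_0$. This slab meets $E\cap W$ in volume $O(e_j)$. Thus a good cut increases the sum of $v$ by $O(e_j)$, and any cut at most doubles it. The $2^d$ pieces $S'$ produced by one cycle satisfy

$$2^{-d}\sum_{S'}V_j(S')\le2^{-d_j}V_j(S)+O(e_j),\qquad e_j\lesssim\sqrt{V_{j-1}(S)V_{j+1}(S)}.\tag{19}$$

### C.2. The Recursion

Let $u_j(t)$ be the average of $V_j(A\cap K)$ over the $2^{dt}$ cells obtained after $t$ cycles. Then $u_0(t)\le1$, and $u_s(t)\le2^{-dt}$ by additivity of volume. For $1\le j<s$, (19) and the Cauchy–Schwarz inequality give a constant $C_0\ge1$ such that

$$u_j(t+1)\le2^{-d_j}u_j(t)+C_0\sqrt{u_{j-1}(t)\,u_{j+1}(t)}.$$

Set $\rho=2^{-\sigma}(1+1/m)$ and $R=2^dC_0m$. We claim that

$$u_j(t)\le R^{j(s-j)}\rho^{jt}\qquad(0\le j\le s).$$

This is immediate for $t=0$, for $j=0$ and for $j=s$. For the other indices, the induction step reduces to $2^{-d_j}+C_0/R\le\rho^j$, which holds because $\sigma j\le d_j\le d$. In particular,

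$$u_2(t)\lesssim m^{2s-4}2^{-2\sigma t}\qquad(t\le m).$$

Finally, let $\bar u(t)$ be the average of $V_1(A\cap K)^2$. Multiply (19) for $j=1$ by $V_1(S)$, and use $V_1(S')\le V_1(S)$ and $V_1(S)e_1\lesssim V_2(S)$. This gives

$$\bar u(t+1)\le2^{-d_1}\bar u(t)+O(u_2(t)).$$

Iterating, $z(\pi)\le\bar u(m)\lesssim m^{2s-3}2^{-\gamma m}$. □

## D. Proof of Theorem 3

Let $r=dP/dQ$ and $r_A=P(A)/Q(A)$. On $K$, the function $r$ is Lipschitz and bounded away from $0$ and $\infty$. Hence

$$D(P\|Q)-D_\pi(P\|Q)=\sum_A\int_A\Big(r\ln\frac r{r_A}-r+r_A\Big)dQ\asymp\sum_A\int_A(r-r_A)^2\,dQ.\tag{20}$$

**a)** Put $\eta=\sqrt{M\log n/n}$, which tends to zero. The intersections of boxes with the nested sets $\{x\in K:r(x)>y\}$ form a class of finite VC dimension. Apply (3) to both samples.

Almost surely, for large $n$, the masses $Q(A)$, $Q_n(A)$, $P(A)$ and $P_n(A)$ of every cell are of order $1/M$. Both empirical deviations are $O(\eta/M)$ on all the sets $A\cap K\cap\{r>y\}$. Consequently (20) is $O(z(\pi))$, and replacing $P_n^*$ by $P_n$ changes (1) by $O(a_n)$.

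Use $0\le p\ln(p/q)-p+q\le(p-q)^2/q$ with $p=P_n(A)$ and $q=r_AQ_n(A)$. Summing over the cells gives

$$D_\pi(P_n\|Q_n)-D_\pi(P\|Q)=\sum_A(P_n-P)(A)\ln r_A-\sum_A(Q_n-Q)(A)\,r_A+O(\eta^2).$$

The number $r_A$ lies between the infimum and the supremum of $r$ on $A\cap K$. Integration over level sets therefore gives

$$\Big|\int_A(\ln r-\ln r_A)\,d(P_n-P)\Big|+\Big|\int_A(r-r_A)\,d(Q_n-Q)\Big|=O\Big(\frac\eta M\,\mathrm{diam}(A\cap K)\Big).$$

These errors sum to $O\big(\eta\sqrt{z(\pi)}\big)=O(\eta^2+z(\pi))$. What remains is

$$\int\ln r\,d(P_n-P)-\int r\,d(Q_n-Q),$$

which is almost surely $O(\sqrt{\log n/n})$ by Hoeffding's inequality. Lemma 5 gives the stated bound. The rate follows because $\gamma\le d$.

**b)** Sum (20) over $P^{(1)},\dots,P^{(d)}$. The result is of order $\int\|x-y(\pi(x))\|^2dQ$, where $y(A)$ is the conditional mean of $Q$ on $A$. By Corollary 1, for each $\delta>0$ the integrand is at least $T^{-2\kappa-\delta}$ on a set whose $Q$-measure tends to one. For arbitrary orders, use part c) of Theorem 1 in place of part b). □
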